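\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand\norm[1]{\left\lVert #1 \right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf On the Convergence of Unit-demand Resource Allocation\\ under Constant Signals: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In an algorithm of Alam, Shorten, Wirth and Yu, agents request indivisible resources at random, with probabilities set by broadcast signals and by their own average allocations. The main theorem on this algorithm concerns constant, admissible signals and strictly convex, continuously differentiable, increasing costs. It states that the average allocations converge almost surely to the point at which the marginal costs equal the signals. We give a short, self-contained proof for any number of resources. It consists of one telescoping sum and a comparison of two upper limits, and it produces the limit point as well. It uses no differential equation, Lipschitz condition or martingale convergence theorem. The only probabilistic input is a strong law for bounded martingale differences, which follows from a second-moment computation.
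\end{abstract}

\section{Introduction}

Parking spaces, charging points and many other city resources are handed out one unit at a time. An operator can steer the demand for them by broadcasting a signal to which each agent responds at random. What an agent then receives is measured by a long-term average, so one wants these averages to converge, and to converge to a socially optimal allocation.

Alam, Shorten, Wirth and Yu \cite{Alam2018} proposed such a scheme for several resources, extending the single-resource scheme of Griggs et al.\ \cite{Griggs2016}. Their main result is almost sure convergence under constant signals \cite[Theorems~3.4 and~4.1]{Alam2018}. Their proof invokes the theorem that a stochastic approximation approaches a chain-transitive set of its mean differential equation \cite{Benaim1996, Borkar2008}, and then studies the stability of that equation.

Other general tools are available. The theorem of Delyon, Lavielle and Moulines \cite{Delyon1999} allows a continuous drift and a continuously differentiable Lyapunov function, but quoting it leaves the convergence argument inside the citation. The shortest standard route applies the almost-supermartingale theorem of Robbins and Siegmund \cite{Robbins1971} to a Lyapunov function; see \cite{Vidyasagar2022, Nguyen2026} for recent versions. That route rests on supermartingale convergence. It also needs summable Taylor remainders, which continuous differentiability alone does not provide.

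The argument closest to ours comes from game theory. In their extension of Blackwell's approachability theorem \cite{Blackwell1956}, Hart and Mas-Colell \cite{Hart2001} multiply a potential of the running average by the elapsed time, expand to first order, telescope, and apply a strong law. We borrow this device. To make the sum close, they first normalize the potential and raise it to a large power that depends on a tolerance.

The contribution of this paper is a proof of the theorem of \cite{Alam2018}, under its stated hypotheses, that needs neither a general convergence theorem nor a modified potential. We telescope the agent's cost $f$, net of the signals, as it stands. This shows that along the sequence of averages,
\[
\limsup f \;\le\; \limsup \big(f - c\norm{\nabla f}^2\big)
\]
for some $c>0$. Evaluating the right side at a single cluster point then gives both the existence of the equilibrium and convergence to it. One resource and several resources are handled by the same lines.

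\section{Preliminaries} \label{sec:prelim}

We keep the notation of \cite{Alam2018}. Agents are indexed by $i \in \mathcal{N} \triangleq \{1,\ldots,n\}$ and resources by $j \in \mathcal{M} \triangleq \{1,\ldots,m\}$. The random vector $\xi_i(k) \in \{0,1\}^m$ records which resources agent $i$ receives at time step $k = 0,1,2,\ldots$ The average allocation of the agent is
\[
y_i(k) \triangleq \frac{1}{k+1} \sum_{\ell=0}^{k} \xi_i(\ell) \;\in\; Q \triangleq [0,1]^m,
\]
so that
\begin{equation} \label{eq:step}
y_i(k+1) - y_i(k) = \frac{\xi_i(k+1) - y_i(k)}{k+2}.
\end{equation}
Superscripts $j$ denote coordinates, $\norm{\cdot}$ is the Euclidean norm, and $\mathcal{F}_k$ is the $\sigma$-algebra generated by all allocations up to time step $k$.

Agent $i$ has a strictly convex, continuously differentiable cost function $g_i : Q \to \R_+$, with partial derivatives $\nabla_j g_i$ (one-sided on the boundary). For a vector of capacities $C$, the social problem is
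\begin{equation} \label{eq:social}
\min_{x_1,\ldots,x_n \in Q} \ \sum_{i=1}^n g_i(x_i)
\quad \text{subject to} \quad \sum_{i=1}^n x_i = C.
\end{equation}

\subsection{Optimality conditions} \label{sec:opt}

A differentiable, strictly convex function $f$ on $Q$ satisfies
\begin{equation} \label{eq:convex}
f(x) > f(z) + \nabla f(z) \cdot (x-z), \quad \text{for } x \neq z.
\end{equation}
Hence a point of $Q$ at which $\nabla f$ vanishes is the unique minimizer of $f$ on $Q$. Likewise, suppose that $(y_1^*,\ldots,y_n^*)$ is feasible for \eqref{eq:social} and that the gradients $\nabla g_i(y_i^*)$ all coincide. When \eqref{eq:convex} is summed over the costs $g_i$, the linear terms cancel for feasible points. Thus $(y_1^*,\ldots,y_n^*)$ is the unique solution of \eqref{eq:social}.

\section{Allocating unit-demand resources under constant signals} \label{sec:main}

The control unit broadcasts a constant vector $\Omega = (\Omega^1,\ldots,\Omega^m)$ of positive signals, called normalization factors in \cite{Alam2018}. Put
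\[
v_i^j(z) \triangleq \frac{z^j}{\nabla_j g_i(z)}, \qquad
\sigma_i^j(z) \triangleq \Omega^j v_i^j(z).
\]
The initial allocations are arbitrary. Afterwards, agent $i$ demands resource $j$ according to the rule
\begin{equation} \label{eq:rule}
\mathbb{P}\big( \xi_i^j(k+1) = 1 \,\big\vert\, \mathcal{F}_k \big) = \sigma_i^j(y_i(k)).
\end{equation}
The next condition is \cite[Definition~3.1]{Alam2018}, imposed for each resource. It makes the right side of \eqref{eq:rule} a probability.

\begin{definition}[Admissibility] \label{def:adm}
The costs $g_1,\ldots,g_n$ and the signal $\Omega$ are \emph{admissible} if every $v_i^j$ is well defined on $Q$ and, for some $0<a<b<1$, every $\sigma_i^j$ takes its values in $[a,b]$.
\end{definition}

For $z^j>0$, admissibility gives $0 < \nabla_j g_i(z) \le \Omega^j z^j/a$. So $\nabla_j g_i$ vanishes on the face $z^j=0$, where $v_i^j$ has to be read as an extension of the quotient. Whichever extension is used,
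\begin{equation} \label{eq:identity}
z^j = v_i^j(z)\, \nabla_j g_i(z), \quad \text{for all } z \in Q.
\end{equation}

We need one classical fact from probability. We include its standard proof, which goes back to Rajchman (see \cite[Section~5.1]{Chung2001}).

\begin{lemma}[Strong law] \label{lem:slln}
For $k \geq 1$, let $D(k)$ be $\mathcal{F}_k$-measurable, with $\mathbb{E}(D(k) \,\vert\, \mathcal{F}_{k-1}) = 0$ and $|D(k)| \le B$ for a constant $B$. Then $S_K \triangleq \sum_{k=1}^K D(k)$ satisfies $S_K/K \to 0$ almost surely.
\end{lemma}

\begin{proof}
The $D(k)$ are orthogonal, so $\mathbb{E} S_K^2 \le B^2 K$. Thus $\sum_{r\ge1} (S_{r^2}/r^2)^2$ has finite expectation, and $S_{r^2}/r^2 \to 0$ almost surely. It remains to note that $|S_K - S_{r^2}| \le 2rB$ for $r^2 \le K < (r+1)^2$.
\end{proof}

The following is Theorem~4.1 of \cite{Alam2018}. The case $m=1$ is Theorem~3.4 there.

\begin{theorem}[Convergence of average allocations] \label{thm:main}
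For $i \in \mathcal{N}$, let $g_i : Q \to \R_+$ be strictly convex, continuously differentiable and strictly increasing in each variable. Let $\Omega$ be a constant vector with positive entries, and let the costs and $\Omega$ be admissible. Then for each $i$ there is exactly one $y_i^* \in Q$ with
\begin{equation} \label{eq:fix}
\nabla_j g_i(y_i^*) = \Omega^j, \quad \text{for all } j \in \mathcal{M},
\end{equation}
and under the rule \eqref{eq:rule}, $y_i(k) \to y_i^*$ almost surely.
\end{theorem}

\begin{proof}
Fix an agent and drop the index $i$. With $c \triangleq a/\max_j \Omega^j$, define
\[
f(z) \triangleq g(z) - \Omega \cdot z, \qquad w(z) \triangleq c \norm{\nabla f(z)}^2 .
\]

\emph{Step 1: the mean step points downhill.}
By \eqref{eq:identity}, $\sigma^j(z) - z^j = -v^j(z) \nabla_j f(z)$. Since $v^j \ge c$,
\begin{equation} \label{eq:drift}
\nabla f(z) \cdot \big(\sigma(z) - z\big) \le -w(z).
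\end{equation}

\emph{Step 2: telescoping.}
By \eqref{eq:rule}, the bounded random variables
\[
D(k+1) \triangleq \nabla f(y(k)) \cdot \big( \xi(k+1) - \sigma(y(k)) \big)
\]
satisfy the hypotheses of Lemma~\ref{lem:slln}. The step \eqref{eq:step} has length at most $\sqrt{m}/(k+2)$, and $\nabla f$ is uniformly continuous on $Q$. So the mean value theorem and \eqref{eq:drift} give
\begin{align*}
&(k+2) f(y(k+1)) - (k+1) f(y(k)) \\
&\quad = f(y(k)) + \nabla f(y(k)) \cdot \big( \xi(k+1) - y(k) \big) + o(1) \\
&\quad \le (f-w)(y(k)) + D(k+1) + o(1).
\end{align*}
Sum over $0 \le k<K$ and divide by $K$. As $f$ is bounded, Lemma~\ref{lem:slln} yields, almost surely,
\begin{equation} \label{eq:mean}
f(y(K)) \le \frac{1}{K} \sum_{k=0}^{K-1} (f-w)(y(k)) + o(1).
\end{equation}

\emph{Step 3: comparing upper limits.}
Fix a sample path on which \eqref{eq:mean} holds. By compactness and continuity, the sequence $y(k)$ has a cluster point $z$ with
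\[
(f-w)(z) = \limsup_{k\to\infty}\, (f-w)(y(k)).
\]
Then
\begin{equation} \label{eq:sandwich}
f(z) \;\le\; \limsup_{k \to \infty} f(y(k)) \;\le\; f(z) - w(z).
\end{equation}
The first inequality holds because $z$ is a cluster point. The second follows from \eqref{eq:mean}, because averaging a sequence does not increase its upper limit.

Since $w \ge 0$, \eqref{eq:sandwich} forces $w(z)=0$, that is, $\nabla g(z) = \Omega$. By \eqref{eq:convex}, any solution of this equation is the unique minimizer of $f$ on $Q$. So $y^* \triangleq z$ is the only solution, and it does not depend on the path. By \eqref{eq:sandwich} again, every cluster point $z'$ of $y(k)$ has $f(z') \le f(y^*)$, and therefore equals $y^*$. As $Q$ is compact, $y(k) \to y^*$.
\end{proof}

\begin{remark}[Optimality]
By \eqref{eq:fix} and Section~\ref{sec:opt}, the limit is the unique solution of \eqref{eq:social} for $C = \sum_i y_i^*$, as observed in \cite{Alam2018}. It lies in the interior, since \eqref{eq:identity} and \eqref{eq:fix} give $y_i^{*j} = \sigma_i^j(y_i^*) \in [a,b]$.
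\end{remark}

\begin{remark}[Regularity and coupling]
The argument in \cite{Alam2018} uses a Lipschitz drift $\sigma(z)-z$, and its stability analysis is written for decoupled scalar equations. The hypotheses imply neither property, and the proof above uses neither.

For $m=1$ and $\Omega=1$, take $g'(z) = z(2+\phi(z))$ with any continuous, nondecreasing $\phi : [0,1] \to [0,1]$. This is admissible, as $\sigma = 1/(2+\phi) \in [\frac13,\frac12]$, but $\sigma$ and $g'$ need not even be H\"older continuous. For $m=2$ and $\Omega=(1,1)$, the strictly convex cost $g(s,t) = s^2+t^2+s^2t^2/4$ is admissible, and $\sigma^1(s,t) = 2/(4+t^2)$ depends on the other resource.
\end{remark}

\section{Application to the electric vehicle charging costs} \label{sec:ev}

The charging example in \cite[Section~V]{Alam2018} computes its demand probabilities from costs whose linear terms have been removed. What remains is a sum of second, fourth and sixth powers of the coordinates, with positive coefficients and with every coordinate present. In each cost, some resource has no quadratic term. The corresponding $v_i^j$ is unbounded, so Definition~\ref{def:adm} fails. The example caps the probabilities at one:
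\begin{equation} \label{eq:clip}
\sigma_i^j(z) \triangleq \min \big\{ 1,\ \Omega^j v_i^j(z) \big\}.
\end{equation}
These costs do satisfy the hypotheses of the next result. When the signals are held constant, our proof covers them after a change of $w$.

\begin{corollary}[Capped probabilities]
Let each $g_i$ be strictly convex and continuously differentiable on $Q$. Suppose that for some $c>0$,
\[
0 < c\, \nabla_j g_i(z) \le z^j, \quad \text{for all } i, j \text{ and } z \in (0,1]^m.
\]
Let $\Omega$ be constant with positive entries, and let $\xi_i^j(0)=1$ for all $i,j$. Then under \eqref{eq:rule} and \eqref{eq:clip}, $y_i(k)$ converges almost surely to the minimizer of $g_i(z) - \Omega \cdot z$ on $Q$.
\end{corollary}

\begin{proof}
Drop $i$, define $f$ as before, and write $p_j \triangleq \nabla_j f(z)$. The averages stay in $(0,1]^m$. On that set, $v^j \ge c$ and
\[
z^j - \sigma^j(z) = \max\{ z^j - 1,\ v^j(z)\, p_j \}.
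\]
For either sign of $p_j$, the map $t \mapsto p_j \max\{z^j-1,\, t p_j\}$ is nondecreasing and vanishes at $t=0$. Hence \eqref{eq:drift} holds on $(0,1]^m$ with
\[
w(z) \triangleq \sum_{j=1}^m p_j \max\{ z^j - 1,\ c\, p_j \},
\]
whose terms are continuous and nonnegative on $Q$. Steps~2 and~3 therefore give, almost surely, a cluster point $z$ with \eqref{eq:sandwich} and $w(z)=0$.

For each $j$, it follows that either $p_j=0$, or $p_j<0$ and $z^j=1$. Thus $\nabla f(z) \cdot (x-z) \ge 0$ for all $x \in Q$, and by \eqref{eq:convex}, $z$ is the unique minimizer of $f$. By \eqref{eq:sandwich}, every cluster point equals $z$.
\end{proof}

\section{Conclusion}

For constant, admissible signals, the convergence theorem of \cite{Alam2018} follows from the mean value theorem, a second-moment strong law and compactness. The key point is \eqref{eq:mean}: up to a vanishing error, an agent's net cost is at most the running mean of that cost minus a penalty, and the penalty vanishes only at the optimum. Convergence when the signals are updated by the feedback law, as they are in the simulations of \cite{Alam2018}, is posed there as an open problem and is not addressed here.

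\end{document}
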